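\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\hoeg}{\textsc{hoeg+}}
\newcommand{\VI}{\textsc{vi}}
\newcommand{\MM}{\textsc{minmax}}

\title{The computational limits of higher-order methods for\\ non-convex non-concave min-max optimization}
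\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the $p^{th}$-order weak Minty condition of \citet{vb23}, a higher-order extragradient method finds an $\epsilon$-approximate stationary point with $O(1/\epsilon^{2/p})$ oracle calls. We determine for which real orders $p\ge1$ such a point can be computed in polynomial time. For general operators the answer is $p\le2$, and for min-max problems it is $p<3$. In these ranges we give $\poly(d,\log(1/\epsilon))$-time algorithms, provided the weak Minty parameter $\rho$ is below a positive constant. Outside them, for every $\rho>0$, the problem is at least as hard as Sink-of-Verifiable-Line, which is intractable under cryptographic assumptions. For $p\ge3$ this holds even for quartic objectives on which the oracle method finishes in its first step. For $2<p<3$, our results give a conditional superpolynomial separation between min-max optimization and variational inequalities.
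\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:minmax}
\min_{x}\max_{y} f(x,y),
\end{equation}
where $f$ is smooth but need not be convex or concave. The goal is a point at which the operator $F=(\nabla_xf,-\nabla_yf)$ has norm at most $\epsilon$. Some structure is needed: over a box, finding a stationary point is PPAD-hard \citep{bc26} and takes exponentially many queries, even with derivatives of any fixed order \citep{bcch26}.

A standard source of structure is the weak Minty variational inequality (\textit{weak}-MVI) of \citet{ddj21}. \citet{vb23} extended it to the family of conditions
\[
\ip{F(z),z-z^*}\ge-\tfrac\rho2\|F(z)\|^{\frac{p+1}{p}},
\]
which become more permissive near stationary points as $p$ grows. For each integer $p$ and small $\rho$, their method \hoeg{} needs only $O(1/\epsilon^{2/p})$ calls to a $p^{th}$-order oracle. Measured in oracle calls, a higher order thus gives both a larger class of problems and a faster rate.

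Each step of \hoeg{}, however, solves a non-monotone system of equations. In convex minimization the corresponding steps of orders two and three can be implemented efficiently \citep{nes21}. It is natural to hope that the same is true here, or that another algorithm reaches the same classes. We show exactly how far this hope is justified.

\subsection{Our Contributions}

We let $p\ge1$ be any real number, which also covers the de-coupled exponents $q=1+1/p\in(1,2]$ of \citet{vb23}. By hard we mean at least as hard as Sink-of-Verifiable-Line (SVL).

\begin{itemize}
\item For min-max problems of any order $p<3$ and small constant $\rho$, we give a $\poly(d,\log(1/\epsilon))$-time algorithm (Theorem~\ref{thm:mm}). For $2\le p<3$, a variant attains the dimension-free rate $\widetilde O(1/\epsilon^{2/p})$ using only linear algebra.
\item For every $p\ge3$ and every $\rho>0$, min-max problems are hard, even for quartic polynomials with a unique stationary point (Theorem~\ref{thm:mmhard}). \hoeg{} solves these instances in one step. Hence, if SVL is intractable, no algorithm achieves its guarantee in polynomial time (Corollary~\ref{cor:hoeg}).
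\item For general operators the boundary lies at $p=2$. Orders $p\le2$ are tractable (Theorem~\ref{thm:vi}). Every order $p>2$ is hard for every $\rho>0$, even for quadratic operators (Theorem~\ref{thm:vihard}).
\end{itemize}

\begin{table}[H]
\centering
\begin{tabular}{lcccc}
\toprule
 & $p=1$ & $1<p\le2$ & $2<p<3$ & $p\ge3$\\
\midrule
General operator \citep{afsz25} & P & --- & --- & ---\\
General operator \textbf{(This Paper)} & P & P & hard & hard\\
Min-max \textbf{(This Paper)} & P & P & P & hard\\
\bottomrule
\end{tabular}
\caption{Complexity under the $p^{th}$-order \textit{weak}-MVI condition. P means time $\poly(d,\log(1/\epsilon))$ for all $\rho\le\rho_0(p)$. Hard means SVL-hard for all $\rho>0$.}
\end{table}

The gap between the last two rows comes from parity. A quadratic operator can be very large while contributing nothing to $\ip{F(z),z}$, so the \textit{weak}-MVI condition need not restrain it. In contrast, a monomial $m$ of $f$ contributes $(\deg_xm-\deg_ym)\,m$ to $\ip{F(z),z}$, and this factor is nonzero when $m$ is cubic. Our algorithm uses this to control the third derivative of $f$ one scale at a time. The bound deteriorates slightly at each scale, which is affordable when $p<3$. Our reduction for $p\ge3$ shows that such a deterioration really occurs, and can be made to accumulate.

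\subsection{Additional Related Works}

Higher-order methods for monotone problems were studied by \citet{abjs22} and \citet{lj22}, and the latter also treat the Minty case $\rho=0$. Optimal monotone rates for the operator norm have since been found \citep{zhang26,jy26}. \citet{vb26} extend \hoeg{} to non-Euclidean norms. These works bound the number of oracle calls.

The closest result on running time is that of \citet{afsz25}. They feed extragradient steps to the ellipsoid method and obtain polynomial time under the Minty condition and its weak version with $p=1$. We use their outer loop, and Theorem~\ref{thm:vi} is a direct combination of it with the second-order step of \hoeg{}. Our min-max algorithm borrows the ``until proven guilty'' strategy of \citet{cdhs17}. It is also guided by the observation of \citet{nes21} that convexity and a bounded fourth derivative control the third derivative. \citet{sa25} separate min-max problems from variational inequalities in terms of first-order rates for convex-concave quadratics, where both are tractable.

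Our reductions start from known tools. These are the use of reversible pebbling \citep{ben89} on SVL \citep{bpr15,hy17}, the embedding of a path in a continuous problem \citep{hpv89,hy17}, and the passage from quadratic equations to a cubic Lagrangian \citep{az22}. The new difficulty is to satisfy the \textit{weak}-MVI inequality on all of $\R^d$, with arbitrarily small $\rho$, at a point $z^*$ that the reduction does not know.

\section{Preliminaries}

Norms without subscripts are Euclidean or the induced operator norms, and $\B_r$ is the closed ball of radius $r$ about the origin.

\begin{definition}[Stationary points, min-max operators]
A point $z$ is \emph{$\epsilon$-stationary} for $F:\R^d\to\R^d$ if $\|F(z)\|\le\epsilon$. We call $F$ a \emph{min-max operator} if $F=S\nabla f$, where $S(x,y)=(x,-y)$.
\end{definition}

\begin{assumption}[$p^{th}$-Order \textit{weak}-MVI]\label{a:mvi}
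There is $z^*\in\B_1$ with $F(z^*)=0$ and
\[
\ip{F(z),z-z^*}\ge-\tfrac\rho2\|F(z)\|^{\frac{p+1}p}\qquad\text{for all }z\in\R^d.
\]
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
$F$ is $C^3$, and $\|\nabla^kF\|\le1$ on $\B_3$ for $k=1,2,3$.
\end{assumption}

The constants are a normalization, obtained by rescaling $z$ and $F$. Our hard operators have degree at most three, so bounds on further derivatives would not change the classification.

\begin{definition}[The problems]
For fixed $p\ge1$ and $\rho>0$, the problem $\VI(p,\rho)$ is to find an $\epsilon$-stationary point of an operator that is promised to satisfy Assumptions~\ref{a:mvi} and~\ref{a:smooth}. The input is $\epsilon\in(0,\frac12)$ in binary, together with a procedure that evaluates $F,\nabla F,\nabla^2F$ to any number of bits in polynomial time. The problem $\MM(p,\rho)$ is the restriction to min-max operators.
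\end{definition}

\begin{definition}[Sink-of-Verifiable-Line]
An SVL instance consists of a string $o_0$, an integer $N$ in binary, and Boolean circuits $\mathsf{Succ}$ and $\mathsf{Ver}$. Let $o_i=\mathsf{Succ}^i(o_0)$. It is promised that for $0\le i\le N$ we have $\mathsf{Ver}(o,i)=1$ if and only if $o=o_i$. The task is to find $o_N$.
\end{definition}

\citet{bpr15} prove that SVL has no polynomial-time algorithm, assuming subexponentially secure indistinguishability obfuscation and injective one-way functions. Our reductions from SVL are deterministic and unconditional.

\section{Convergence Results}

Our algorithms use Assumption~\ref{a:mvi} only on $\B_3$, where $\|F\|\le4$. There the condition of order $p$ implies that of any larger order, with $4\rho$ in place of $\rho$. It therefore suffices to treat $p=2$ for general operators and $p\in[2,3)$ for min-max operators.

A \emph{$\delta$-cut} at a point $c$ is a unit vector $e$ with $\ip{e,c-z^*}\ge\delta$. The next lemma combines the hyperplane projection step \citep[see][]{pethick22} with the ellipsoid argument of \citet{afsz25}.

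\begin{lemma}\label{lem:outer}
Let $\delta\le\frac12$. Suppose a routine returns, for any $c\in\B_1$, an $\epsilon$-stationary point or a $\delta$-cut at $c$. Then an $\epsilon$-stationary point can be found with $O(\delta^{-2})$ calls. It can also be found with $O(d^2\log(1/\delta))$ calls and $\poly(d,\log(1/\delta))$ further time.
\end{lemma}
\begin{proof}
Replacing $c$ by the projection of $c-\delta e$ onto $\B_1$ decreases $\|c-z^*\|^2$ by at least $\delta^2$, which gives the first bound. The body $\B_1\cap(z^*+\B_{\delta/2})$ contains a ball of radius $\delta/4$, and a $\delta$-cut at $c$ separates it from $c$ with margin $\delta/2$. Points outside $\B_1$ are separated from it directly. So the central-cut ellipsoid method \citep{gls93} can receive only $O(d^2\log(1/\delta))$ cuts.
\end{proof}

\subsection{General Operators}

\begin{theorem}\label{thm:vi}
$\VI(2,\rho)$ is solvable in polynomial time for $\rho\le\frac14$.
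\end{theorem}
\begin{proof}
Given $c\in\B_1$, let $g=F(c)$ and $J=\nabla F(c)$. Let $h$ solve the \hoeg{} equation $g+Jh+\|h\|h=0$. Since $\|h\|^2\le2+\|h\|$, the point $z=c+h$ lies in $\B_3$. Taylor's theorem gives $\bigl\|F(z)+\|h\|h\bigr\|\le\frac12\|h\|^2$. Hence $\|F(z)\|\le\frac32\|h\|^2$ and
\[
\ip{F(z),c-z}\ge\tfrac12\|h\|^3\ge0.27\,\|F(z)\|^{3/2}.
\]
Adding Assumption~\ref{a:mvi} shows that either $z$ is $\epsilon$-stationary or $F(z)/\|F(z)\|$ is a $(\sqrt\epsilon/8)$-cut.

We compute $h$ as in trust-region methods \citep{ms83}. Let $\lambda_0$ be the largest nonnegative root of $\det(J+\lambda I)$, or $0$ if there is none, and put $h(\lambda)=-(J+\lambda I)^{-1}g$. If $\|h(\lambda)\|=\lambda$ for some $\lambda>\lambda_0$, take this vector. Otherwise $\|h(\lambda)\|<\lambda$ for all $\lambda>\lambda_0$, so the rational function $h(\lambda)$ has a limit at $\lambda_0$ of norm at most $\lambda_0$. Add a vector of $\ker(J+\lambda_0I)$ to make the norm equal to $\lambda_0$. Both cases need only linear algebra and root isolation for univariate polynomials of degree $O(d)$. The slack in the constants absorbs the rounding of $g,J,h$ to $O(\log(d/\epsilon))$ bits. Now apply Lemma~\ref{lem:outer}.
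\end{proof}

\subsection{Min-Max Operators}

Fix $p\in[2,3)$ and let $\eta=\frac{3-p}{p-1}\in(0,1]$. Let $\theta>0$ be a sufficiently small constant depending only on $p$, and set
\[
\tau=\theta^8,\qquad\rho_0=\tau^2/200,\qquad\lambda_j=2\theta^{2j},\qquad s_j=\theta^{(1+\eta)j}.
\]
Then $\lambda_js_j=2s_j^p$ and $s_j^2\le\lambda_j$. We assume $\rho\le\rho_0$. In the estimates below, $C$ and $O(\cdot)$ denote absolute constants, except that operation counts may depend on $\theta$.

Given $c\in\B_1$, the algorithm follows approximate solutions $a$ of $F(a)+\lambda_k(a-c)=0$ for $k=0,1,\dots$. At a base point $a\in\B_2$, \emph{level $j$} is the rescaled problem
\[
f_j(h)=\frac{f(a+s_jh)}{\lambda_js_j^2},\qquad F_j=S\nabla f_j,\qquad c_j=\frac{c-a}{s_j}.
\]
Let $g_j,H_j,T_j$ be the first three derivatives of $f_j$ at $0$. We have $\|\nabla^4f_j\|\le1$ on $\B_1$, and
\[
H_{j+1}=\theta^{-2}H_j,\qquad T_{j+1}=\theta^{\eta-1}T_j.
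\]

\paragraph{Separating points.}
We call $h\in\B_1$ \emph{separating} at level $j$ if $\|F_j(h)\|\le3$ and $\ip{F_j(h),c_j-h}\ge\tau^2/16$. Put $h^*=(z^*-a)/s_j$. Since $\lambda_js_j=2s_j^p$, Assumption~\ref{a:mvi} gives $\ip{F_j(h),h-h^*}\ge-\rho\|F_j(h)\|^{1+1/p}$ at every level. A separating point therefore satisfies
\[
\ip{F_j(h),c_j-h^*}\ge\tau^2/16-6\rho\ge\tau^2/32,
\]
so $F_j(h)/\|F_j(h)\|$ is an $(s_j\tau^2/96)$-cut at $c$.

\paragraph{Witnesses.}
Both $H_j$ and $T_j$ may be very large, so we measure one against the other. Let $B_j=I+|H_j|$, where $|H|=(H^2)^{1/2}$, and define
\[
\|u\|_j=\|B_j^{1/2}u\|,\qquad\|u\|_j^*=\|B_j^{-1/2}u\|.
\]
Then $\|u\|_j^*\le\|u\|\le\|u\|_j$. A \emph{$j$-witness} is a triple of vectors with
\[
|T_j[u_1,u_2,u_3]|>\|u_1\|_j\|u_2\|_j\|u_3\|_j.
\]
We never try to decide whether a witness exists. We only \emph{check} the inequality
\begin{equation}\label{eq:check}
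\|T_j[u,v]\|_j^*\le2\|u\|_j\|v\|_j
\end{equation}
on the pairs for which we need it. If it fails, then $(u,v,B_j^{-1}T_j[u,v])$ is a $j$-witness.

We call level $j$ \emph{invertible} if $\|(H_j+S)^{-1}\|\le2$. Since $\|H_0\|,\|T_0\|\le\frac12$, level $0$ is invertible and has no witness. The algorithm is as follows, with subroutines supplied by the next three lemmas.

\begin{algorithm}[H]
\DontPrintSemicolon
$a\leftarrow c$\;
\lIf{$\|g_0\|>\tau$}{\Return the cut given by $h=-F_0(0)$}
\For{$k=0,1,2,\dots$}{
  \lIf{$2s_k^p\le\epsilon$}{\Return $a$}
  Run Lemma~\ref{lem:levels}(i) at levels $0,1,\dots,k$, in this order\;
  Run Lemma~\ref{lem:solve} at level $k+1$ with $\xi=c_{k+1}$, obtaining $h$\;
  \lIf{$\|h-c_{k+1}\|>\tau/2$}{\Return the cut given by $h$}
  $a\leftarrow a+s_{k+1}h$\;
}
\textbf{Whenever a separating point is found:} return its cut\;
\textbf{Whenever a $j$-witness is found:} abandon the current step and run Lemma~\ref{lem:levels}(ii) at level $j-1$\;
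\caption{\textsc{separate}$(c)$}\label{alg:sep}
\end{algorithm}

In the three lemmas we drop the index $j$ from $g,H,T,B$ and write
\[
A=H+S,\qquad R=A^{-1}S,\qquad P=I-R=A^{-1}H,\qquad\widehat T[u,v,w]=T[Ru,Rv,Rw].
\]

\begin{lemma}\label{lem:solve}
Let level $j$ be invertible. Then
\begin{equation}\label{eq:five}
\|A^{-1}w\|_j\le5\|w\|_j^*\qquad\text{for all }w.
\end{equation}
Given $\xi$ with $\|\xi\|+\|g\|\le\frac1{250}$, we can find with $O(j+1)$ evaluations either a $j$-witness or a point $h$ with
\[
\|h\|_j\le10(\|\xi\|+\|g\|),\qquad\|F_j(h)+h-\xi\|\le\tau/4.
\]
\end{lemma}
\begin{proof}
Since $HA^{-1}=I-SA^{-1}$, we have $\|BA^{-1}\|\le\|A^{-1}\|+\|HA^{-1}\|\le5$. The matrix $B^{1/2}A^{-1}B^{1/2}$ is symmetric and similar to $BA^{-1}$, so its norm is at most $5$. This is \eqref{eq:five}.

Write $\nabla f_j(h)=g+Hh+E(h)$ and $E(h)=\frac12T[h,h]+E_3(h)$. On $\B_1$ we have $\|E_3(h)\|\le\frac16\|h\|^3$ and $\|\nabla E_3(h)\|\le\frac12\|h\|^2$. Iterate
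\[
h_0=0,\qquad h_{i+1}=A^{-1}\bigl(S\xi-g-E(h_i)\bigr),
\]
checking each pair $(h_i+h_{i-1},h_i-h_{i-1})$. If the check passes and $\|h_i\|_j,\|h_{i-1}\|_j\le\frac1{25}$, then
\[
\|E(h_i)-E(h_{i-1})\|_j^*\le\bigl(\tfrac2{25}+\tfrac1{1250}\bigr)\|h_i-h_{i-1}\|_j\le\tfrac1{10}\|h_i-h_{i-1}\|_j.
\]
By \eqref{eq:five} the next step is at most half as long. As $\|h_1\|_j\le5(\|\xi\|+\|g\|)$, induction gives $\|h_i\|_j\le10(\|\xi\|+\|g\|)\le\frac1{25}$ for all $i$. Finally $F_j(h_i)+h_i-\xi=SA(h_i-h_{i+1})$ and $\|A\|\le1+\theta^{-2j}$, so $O(j+1)$ steps suffice.
\end{proof}

\begin{lemma}\label{lem:test}
Let level $j$ be invertible, with $\|g\|,\|c_j\|\le\tau$. Given $\zeta\in\B_3$ and $t\in\{\theta,\theta^2\}$, two calls to Lemma~\ref{lem:solve} and four checks either produce a separating point or a $j$-witness, or establish that
\begin{equation}\label{eq:test}
\tfrac t2\,\bigl|\widehat T[\zeta,\zeta,S\zeta]\bigr|\le\ip{P\zeta,\zeta}+Ct^2.
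\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:solve} with $\xi=\pm t\zeta$, and note that $\tau\le t^4$. We obtain $\|h\|_j=O(t)$. By \eqref{eq:five},
\[
h=R\xi-\tfrac12A^{-1}T[h,h]+O(t^3)
\]
in the norm $\|\cdot\|_j$. Checking $(h,h)$ gives $\|h-R\xi\|_j=O(t^2)$. Checking $(h+R\xi,h-R\xi)$ then gives
\[
\xi-h=P\xi+\tfrac12A^{-1}T[R\xi,R\xi]+O(t^3).
\]
Suppose $h$ is not separating. Since $F_j(h)=\xi-h+O(\tau)$ has norm $O(t)$, this implies $\ip{\xi-h,h}\ge-O(\tau)$. Adding $\|\xi-h\|^2$ yields $\ip{\xi-h,\xi}\ge-O(t^4)$. The matrix $A^{-1}=RS$ is symmetric, so this reads
\[
t^2\ip{P\zeta,\zeta}\pm\tfrac{t^3}2\widehat T[\zeta,\zeta,S\zeta]\ge-O(t^4).
\]
The two signs together give \eqref{eq:test}.
\end{proof}

The next lemma is the main step. It passes invertibility to finer levels and witnesses to coarser ones.

\begin{lemma}\label{lem:levels}
Let level $j$ be invertible, with $\|g\|,\|c_j\|\le\tau$, and put $Q=\frac12(P+P^\top)+\theta^2I$. Each of the following takes $O(j+1)$ evaluations.
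\begin{itemize}
\item[(i)] We find a separating point or a $j$-witness, or establish that $Q\succeq0$ and that level $j+1$ is invertible.
\item[(ii)] If $Q\succeq0$, then from any $(j+1)$-witness we find a separating point or a $j$-witness.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose throughout that no call or check produces a separating point or a $j$-witness.

(i) Apply Lemma~\ref{lem:test} with $t=\theta^2$ to a unit eigenvector for the least eigenvalue of $P+P^\top$. This gives $\frac12(P+P^\top)\succeq-C\theta^4I$, so $Q\succeq0$. Let $\mu=\theta^2$ and $P_\mu=(1-\mu)P+\mu I$. The symmetric part of $P_\mu$ is at least $\frac34\mu I$, so $\|P_\mu^{-1}\|\le\frac4{3\mu}$. From $H+\mu S=AP_\mu$ and $R=(I-P_\mu)/(1-\mu)$ we get
\[
\|(H_{j+1}+S)^{-1}\|=\mu\|P_\mu^{-1}R\|=\frac{\mu\|P_\mu^{-1}-I\|}{1-\mu}\le\frac{4/3+\mu}{1-\mu}\le2.
\]

(ii) We derive a contradiction. Scale the witness so that $\|u_i\|_{j+1}=1$. Then
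\begin{equation}\label{eq:wit}
\|u_i\|\le1,\qquad\ip{u_i,|H|u_i}\le\theta^2,\qquad|T[u_1,u_2,u_3]|>\theta^{1-\eta}.
\end{equation}
By \eqref{eq:five}, $\|Ru_i\|_j\le5$ and $\|Pu_i\|_j\le5\|Hu_i\|_j^*\le5\theta$. Expand $u_i=Ru_i+Pu_i$ and check the four pairs in $\{Ru_1,Pu_1\}\times\{Ru_2,Pu_2\}$. This gives
\begin{equation}\label{eq:That}
|T[u_1,u_2,u_3]-\widehat T[u_1,u_2,u_3]|\le C\theta.
\end{equation}

Next we bound $u_i$ in the seminorm $\|v\|_Q=\ip{Qv,v}^{1/2}$. Split $u_i$ by the spectral projections of $|H|$ onto $[0,\theta^2]$, onto $O(\log(1/\theta))$ dyadic intervals partitioning $(\theta^2,1]$, and onto $(1,\infty)$. Each piece $v$ has $\|v\|\le1$ and $\ip{v,|H|v}\le\theta^2$. For the last piece, $\|v\|\le\theta$ and $\|P\|\le3$. For every other piece, $|\ip{Pv,v}|\le2\|Hv\|\|v\|\le4\theta^2$. So each piece has $\|v\|_Q^2\le5\theta^2$, and
\[
\|u_i\|_Q\le C\theta\log(1/\theta).
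\]

The matrix $SP=S-SA^{-1}S$ is symmetric. Hence $P^\top=SPS$, and $Q$ commutes with $S$. The vectors $u_i^{e}=\frac12(I+eS)u_i$ with $e=\pm1$ therefore obey the same bounds as $u_i$ in $\|\cdot\|$ and $\|\cdot\|_Q$. Apply Lemma~\ref{lem:test} with $t=\theta$ to the $64$ vectors $\zeta=\pm u_1^{e_1}\pm u_2^{e_2}\pm u_3^{e_3}$. Each of them satisfies
\[
|\widehat T[\zeta,\zeta,S\zeta]|\le C\theta\log^2(1/\theta).
\]
By polarization, such a bound also holds for the symmetric trilinear form of the cubic $\zeta\mapsto\widehat T[\zeta,\zeta,S\zeta]$, evaluated at $(u_1^{e_1},u_2^{e_2},u_3^{e_3})$. Since $Su_i^{e}=eu_i^{e}$, that value is
\[
\tfrac13(e_1+e_2+e_3)\,\widehat T[u_1^{e_1},u_2^{e_2},u_3^{e_3}].
\]
A sum of three signs has absolute value at least one. Summing over $e_1,e_2,e_3$ and using \eqref{eq:That}, we obtain $|T[u_1,u_2,u_3]|\le C\theta\log^2(1/\theta)$. Because $\eta>0$, this contradicts \eqref{eq:wit} for small $\theta$.
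\end{proof}

\begin{theorem}\label{thm:mm}
Let $2\le p<3$ and $\rho\le\rho_0(p)$.
\begin{itemize}
\item[(i)] $\MM(p,\rho)$ is solvable in polynomial time.
\item[(ii)] It is also solvable with $O(\epsilon^{-2/p}\log^3(1/\epsilon))$ evaluations of $F,\nabla F,\nabla^2F$, with polynomial time per evaluation.
\end{itemize}
\end{theorem}
\begin{proof}
We analyze Algorithm~\ref{alg:sep}. Initially $F_0$ is $\frac12$-Lipschitz on $\B_1$ and $\|g_0\|\le1$. If $\|g_0\|>\tau$, then $h=-F_0(0)$ has $\|F_0(h)\|\le\frac32$ and $\ip{F_0(h),-h}\ge\tau^2/2$, so it is separating.

Otherwise we claim that round $k$ starts with $\|g_k\|,\|c_k\|\le\tau$. This holds for $k=0$. If it holds for $k$, then the same bounds hold at all levels $j\le k$. Unless the round is interrupted, Lemma~\ref{lem:levels}(i) shows in turn that levels $1,\dots,k+1$ are invertible. Also $\|g_{k+1}\|+\|c_{k+1}\|\le2\theta^4$, so Lemma~\ref{lem:solve} applies at level $k+1$. Let $r=\|h-c_{k+1}\|\le1$. If $r>\tau/2$, then
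\[
\ip{F_{k+1}(h),c_{k+1}-h}\ge r^2-r\tau/4\ge\tau^2/8,
\]
and $h$ is separating. If $r\le\tau/2$, then $\|F_{k+1}(h)\|\le3\tau/4$, and the claim holds for $k+1$ at the new base point. In particular, a returned point $a$ has $\|F(a)\|\le2\tau s_k^p\le\epsilon$.

Suppose a $j$-witness is found. All coarser levels have already passed Lemma~\ref{lem:levels}(i) at the current base point. So part (ii) applies and yields a separating point or a $(j-1)$-witness. There is no $0$-witness, so we reach a separating point after at most $j$ applications.

Only levels with $s_j=\Omega_p(\epsilon^{1/p})$ are used. Thus $O(\log^3(1/\epsilon))$ evaluations produce an $\epsilon$-stationary point or an $\Omega_p(\epsilon^{1/p})$-cut, and Lemma~\ref{lem:outer} gives both claims.

Exact arithmetic is not needed. Every test has constant-factor slack, as in \eqref{eq:check}. The eigenvector is needed only up to an error $\theta^4$ in its Rayleigh quotient. The norms of $T_j$, $A^{\pm1}$ and $B_j^{\pm1}$ are $\poly(1/\epsilon)$, so pairs with $\|u\|_j\|v\|_j$ below a suitable power of $\epsilon$ contribute negligibly and need no check. The iteration of Lemma~\ref{lem:solve} is a contraction. Hence rounding to polynomially many bits preserves all the estimates.
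\end{proof}

\section{Hardness Results}

Fix an SVL instance of size $n$. A quantity is \emph{moderate} if it is bounded by $2^{\poly(n)}$. In this section and the appendix, $\lesssim$ and $O(\cdot)$ hide moderate factors that do not depend on parameters still to be chosen. We choose a constant number of parameters in succession, each large or small in terms of such factors. All of them therefore have polynomially many bits.

We call a map $G$ \emph{regular at $z^*$ on $\Omega$} if $z^*+\B_1\subseteq\Omega$, $G(z^*)=0$, and $\|z-z^*\|\lesssim\|G(z)\|$ on $\Omega$. A \emph{network} with input $u\in\R^3$ is a sequence of gates
\[
w_i=\omega(b_i)\in\R^2,\qquad\omega(b)=\frac{(1,b)}{1+b^2},
\]
where $b_i$ is an affine function of $u,w_1,\dots,w_{i-1}$ with rational coefficients. We write $W(u)$ for the vector of all gate values. The following three lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Stability]\label{lem:stab}
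Let $G$ be regular at $z^*$ on $\Omega$, with $\|\nabla^2G\|$ moderate on $z^*+\B_1$. If $\|\widetilde G-G\|_{C^1(\Omega)}\le\delta$ and $\delta$ is small, then $\widetilde G$ has a zero $\tilde z=z^*+O(\delta)$, and $\|z-\tilde z\|\lesssim\|\widetilde G(z)\|$ on $\Omega$.
\end{lemma}

\begin{lemma}[Embedding]\label{lem:embed}
There is $\psi\in C^4(\R^3)$, supported in a ball of moderate radius, whose derivatives of orders $0,\dots,4$ are moderate and computable in polynomial time, with the following property. The map $u+\nabla\psi(u)$ is regular on $\R^3$ at a moderate point $u^*$, whose last coordinate is an integer encoding the SVL solution.
\end{lemma}

\begin{lemma}[Approximation]\label{lem:net}
Let $\varphi$ be $\psi$ or one of its first partial derivatives, and let $1/\delta$ be moderate. In polynomial time we can construct a network and a rational affine function $\ell$ with $\|\ell\circ W-\varphi\|_{C^2(\R^3)}\le\delta$.
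\end{lemma}

We use this particular gate because it solves a quadratic equation whose quadratic part is orthogonal to the unknown. Let $\J$ be the rotation of $\R^2$ by $\pi/2$, let $e=(1,0)$, and put
\[
G_i(u,w)=(I-b_i\J)w_i-e,\qquad G=(G_i)_i.
\]
Then $G_i=(I-b_i\J)(w_i-\omega(b_i))$. For any matrix $D\succeq0$ and real $b$,
\begin{equation}\label{eq:skew}
\ip{(I+D+b\J)v,v}\ge\|v\|^2.
\end{equation}
Thus $\|w_i-\omega(b_i)\|\le\|G_i\|$. Since $\omega$ is $1$-Lipschitz, induction on $i$ shows that $W$ has a moderate Lipschitz constant and that
\begin{equation}\label{eq:fwd}
\|w-W(u)\|\lesssim\|G(u,w)\|\qquad\text{for all }u,w.
\end{equation}

\subsection{General Operators}

\begin{theorem}\label{thm:vihard}
For every $p>2$ and $\rho>0$, SVL reduces in polynomial time to $\VI(p,\rho)$. The operator is quadratic and has a unique zero.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:net} to the three components of $\nabla\psi$. By Lemma~\ref{lem:stab}, we obtain a network and an affine map $\ell$ such that $u+\ell(W(u))$ is regular on $\R^3$ at a point $\tilde u$ within $\frac1{10}$ of $u^*$. For $z=(u,w)$ and a moderate integer $K\ge1+\|\nabla\ell\|^2$, let
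\[
\widehat F(z)=\bigl(u+\ell(w),\;K\,G(u,w)\bigr).
\]
By \eqref{eq:fwd}, $\widehat F$ is regular on the whole space at $\hat z=(\tilde u,W(\tilde u))$. Since $\J$ is skew,
\[
\ip{\widehat F(z),z}=\|u\|^2+\ip{u,\ell(w)}+K\sum_i\bigl(\|w_i\|^2-\ip{e,w_i}\bigr)\ge\tfrac12\|z\|^2-O(\|z\|).
\]
This is nonnegative outside a ball of moderate radius. So $\ip{\widehat F(z),z-\hat z}\ge-O(\|\widehat F(z)\|)$ everywhere. Regularity also gives the lower bound $-O(\|\widehat F(z)\|^2)$. Together these imply
\[
\ip{\widehat F(z),z-\hat z}\ge-R\,\|\widehat F(z)\|^{1+1/p}
\]
for some moderate $R$.

Now set $F(z)=\kappa r^2\widehat F(z/r)$. As $\widehat F$ is quadratic, we can fix $\kappa$ so that Assumption~\ref{a:smooth} holds for all $r\le1$. Moreover
\[
\ip{F(z),z-r\hat z}\ge-R\kappa^{-1/p}\,r^{1-2/p}\,\|F(z)\|^{1+1/p}.
\]
Since $p>2$, Assumption~\ref{a:mvi} holds for small $r$. Finally choose $\epsilon$ so small that $\|F(z)\|\le\epsilon$ implies $\|z/r-\hat z\|\le\frac1{10}$. Rounding the third coordinate of $z/r$ then solves the SVL instance.
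\end{proof}

\subsection{Min-Max Operators}

By Theorem~\ref{thm:mm}, min-max operators need a different construction. We first build a hard objective whose quartic part is diagonal. We then simulate a large multiple of this quartic part by a polynomial with a bounded fourth derivative.

\begin{lemma}\label{lem:core}
In polynomial time we can construct a cubic polynomial $\cC$ in $z=(x,y)\in\R^{d_0}$ and a number $\mu$, with $1/\mu$ moderate, such that
\[
\Phi(z)=\cC(z)+\tfrac14\sum_ix_i^4-\tfrac14\sum_iy_i^4
\]
satisfies $\|\nabla\Phi(z)\|\ge\mu\max\{\|z-\hat z\|,\|z-\hat z\|^3\}$ for all $z$. Here $\hat z$ is a moderate critical point of $\Phi$ whose first three coordinates are within $\frac1{10}$ of $u^*$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:net} and~\ref{lem:stab}, there is a network such that the gradient of $\tilde\phi(u)=\frac12\|u\|^2+\ell(W(u))$ is regular on $\R^3$ at a point $\tilde u$ within $\frac1{20}$ of $u^*$. Consider the cubic Lagrangian
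\[
\cL(u,w,v)=\tfrac12\|u\|^2+\ell(w)+\ip{v,G(u,w)}.
\]
Substitute $w=x'+y$ and $v=x'-y$, and let $x=(u,x')$. For $\kappa\ge0$, put $\cL_\kappa=\cL+\frac\kappa4(\sum x_i^4-\sum y_i^4)$. Coordinatewise, $x'^4-y^4=\frac12wv(w^2+v^2)$. Therefore
\begin{align*}
\nabla_{v_i}\cL_\kappa&=(I+D_i-b_i\J)w_i-e,\\
\nabla_{w_i}\cL_\kappa&=(I+D_i'+b_i\J)v_i+\nabla_{w_i}\ell-\textstyle\sum_{k>i}\ip{v_k,\J w_k}\nabla_{w_i}b_k,\\
\nabla_u\cL_\kappa&=(I+D'')u-\textstyle\sum_k\ip{v_k,\J w_k}\nabla_ub_k,
\end{align*}
where the matrices $D_i,D_i',D''$ are diagonal and nonnegative at every point, and vanish if $\kappa=0$.

Suppose $\|\nabla\cL_\kappa\|\le1$. By \eqref{eq:skew}, the first line gives $\|w_i\|\le2$. The second line and backward induction on $i$ show that $v$ is moderate. The third shows that $u$ is moderate. So $\|\nabla\cL_\kappa\|>1$ outside a ball $\Omega$ whose radius is moderate and independent of $\kappa$. We increase this radius by one.

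Next, $\nabla\cL$ is regular on $\Omega$. Let $V(u)$ solve the triangular linear system $\nabla_w\cL(u,W(u),v)=0$. Its matrix has a moderate inverse by \eqref{eq:skew}, so $V$ has a moderate Lipschitz constant. With \eqref{eq:fwd} we get
\[
\|w-W(u)\|+\|v-V(u)\|\lesssim\|\nabla\cL\|\qquad\text{on }\Omega.
\]
The chain rule gives $\nabla_u\cL(u,W(u),V(u))=\nabla\tilde\phi(u)$. Hence also $\|u-\tilde u\|\lesssim\|\nabla\cL\|$ on $\Omega$, which proves regularity at $(\tilde u,W(\tilde u),V(\tilde u))$.

For small $\kappa>0$, Lemma~\ref{lem:stab} gives a critical point $\hat z$ of $\cL_\kappa$, with $\|z-\hat z\|\lesssim\|\nabla\cL_\kappa(z)\|$ on $\Omega$. Outside $\Omega$ the gradient has norm above $1$. Beyond a moderate radius the quartic term dominates, and $\|z\|^3\lesssim\|\nabla\cL_\kappa(z)\|$. So $\Phi=\cL_\kappa/\kappa$ has the required properties.
\end{proof}

We now define the amplifier. Given an integer $m$ and $\delta\in(0,1)$, let
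\[
q_k=2^{m-k},\qquad\sigma_k=\delta^{-2k}\quad(1\le k\le m),\qquad M=1+2\sum_kq_k=2^{m+1}-1.
\]
For $t\in\R$ and $a,b\in\R^m$, write $X=t^2+\|a\|^2$, $Y=\|b\|^2$, $\alpha_k=\sigma_ka_k$ and $\beta_k=\sigma_kb_k$. Define
\[
\Gamma(t,a,b)=\tfrac14(X^2-Y^2)+\sum_{k=1}^mq_k\Bigl(\beta_kX-\alpha_kY+\tfrac12\alpha_k^2-\tfrac12\beta_k^2\Bigr).
\]
The quartic part of $\Gamma$ is only $\frac14(X^2-Y^2)$. Yet for bounded $t$, eliminating $a$ and $b$ leaves approximately $\frac M4t^4$. The scales $\sigma_k$ are far apart, so that at any given scale at most one summand can work against the Minty inequality.

\begin{lemma}\label{lem:amp}
For $\Lambda\ge1$ there is $K=\poly(M,\Lambda)$, independent of $\delta$, with the following property. If $s>0$, $X+Y\le s^2$ and $\|\nabla_{a,b}\Gamma\|\le\Lambda s^3$, then
\begin{itemize}
\item[(i)] $|\alpha_k|,|\beta_k|\le Ks^2$ and $|\alpha_k-Y|,|\beta_k-X|\le Ks^3/\sigma_k$ for all $k$;
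\item[(ii)] $t\,\partial_t\Gamma+\ip{a,\nabla_a\Gamma}-\ip{b,\nabla_b\Gamma}\ge\frac38(X+Y)^2-K\delta s^4$.
\end{itemize}
\end{lemma}
\begin{proof}
With $\nu=X+2\sum q_k\beta_k$ and $\nu'=Y+2\sum q_k\alpha_k$, we have
\begin{equation}\label{eq:dGamma}
\partial_t\Gamma=\nu t,\qquad\partial_{a_k}\Gamma=\nu a_k+q_k\sigma_k(\alpha_k-Y),\qquad-\partial_{b_k}\Gamma=\nu'b_k+q_k\sigma_k(\beta_k-X).
\end{equation}
Let $D$ be the largest of $s^2$ and all the $|\alpha_k|,|\beta_k|$. Then $|\nu|,|\nu'|\le MD$, so
\[
|\alpha_k-Y|,\ |\beta_k-X|\le(\Lambda s^3+MDs)/\sigma_k.
\]
If $D>s^2$, it is attained at an index $k$ with $\sigma_k\ge D/s$, and the last display gives $D\le(1+\Lambda+M)s^2$. This proves (i) with $K_0=\Lambda+M(1+\Lambda+M)$ in place of $K$.

By \eqref{eq:dGamma}, the left side of (ii) equals $X^2+Y^2+\sum q_kE_k$, where $E_k=\alpha_k^2+\alpha_kY+\beta_k^2+\beta_kX$. We have
\[
E_k\ge\begin{cases}
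-\delta s^4&\text{if }\sigma_k\le\delta s,\text{ since then }|\alpha_k|,|\beta_k|\le\delta s^2,\\
2(X^2+Y^2)-3K_0\delta s^4&\text{if }\sigma_k\ge s/\delta,\text{ by (i)},\\
-\frac14(X^2+Y^2)&\text{always}.
\end{cases}
\]
At most one index $k$ satisfies $\delta s<\sigma_k<s/\delta$. If there is one, all larger indices fall in the second case, and their weights sum to $q_k-1$. The total coefficient of $X^2+Y^2$ is then at least $1+2(q_k-1)-q_k/4\ge\frac34$. If there is none, it is at least $1$. This proves (ii) with $K=3MK_0$.
\end{proof}

\begin{theorem}\label{thm:mmhard}
For every $p\ge3$ and $\rho>0$, SVL reduces in polynomial time to $\MM(p,\rho)$. The objective is a quartic polynomial with a unique stationary point $z^*$, and the accuracy satisfies $\epsilon\ge400\|z^*\|^3$.
\end{theorem}
\begin{proof}
Take $\Phi,\cC,\mu,\hat z$ from Lemma~\ref{lem:core}. We choose, in this order, a large $\Lambda$, an integer $m$ such that $M$ is moderate and $\mu M\ge2\Lambda$, a large radius $R$, a small $\delta$, and a small $r$. Define
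\[
\hat f(Z)=M\cC(z)+\sum_{i=1}^{d_0}S_{ii}\,\Gamma(z_i,a^i,b^i),\qquad Z=(z,a^1,b^1,\dots,a^{d_0},b^{d_0}).
\]
The block $a^i$ belongs to the player who owns $z_i$, and $b^i$ belongs to the opponent. Let $\widehat F$ be the min-max operator of $\hat f$. We claim that $\widehat F$ has a zero $\widehat Z=(\hat z,0)+O(\delta)$, and that every $Z$ satisfies
\begin{equation}\label{eq:dich}
\|\widehat F(Z)\|\ge\tfrac\Lambda8\|Z-\widehat Z\|^3
\qquad\text{or}\qquad
\Bigl(\ip{\widehat F(Z),Z-\widehat Z}\ge0\ \text{ and }\ \|\widehat F(Z)\|\ge\Lambda\Bigr).
\end{equation}
We will have $\|\widehat Z\|\le\|\hat z\|+1\le R$. So the first alternative holds whenever $\|\widehat F(Z)\|>\Lambda\max\{R,\|Z\|\}^3$. Two regions remain.

\emph{The far region.} Let $s=\|Z\|\ge R$ and $\|\widehat F(Z)\|\le\Lambda s^3$. Lemma~\ref{lem:amp} applies to each copy of $\Gamma$, and the values $X+Y$ of the copies sum to $s^2$. Hence, for large $R$ and small $\delta$,
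\[
\ip{\widehat F(Z),Z}\ge\Bigl(\frac3{8d_0}-d_0K\delta\Bigr)s^4-O(s^3)\ge\frac{s^4}{4d_0}.
\]
We also require $R\ge4d_0\Lambda(\|\hat z\|+1)$. Then the second alternative of \eqref{eq:dich} holds for any $\widehat Z$ of norm at most $\|\hat z\|+1$.

\emph{The near region.} Let $\mathcal N$ be the set of $Z$ with $\|Z\|\le R$ and $\|\widehat F(Z)\|\le\Lambda R^3$. Use the coordinates $U=(z,(\alpha_k^i),(\beta_k^i-z_i^2))$. By Lemma~\ref{lem:amp}(i) with $s=R$, the set $\mathcal N$ lies in a ball $\Omega$ of $U$-space whose radius is moderate and independent of $\delta$. We take this radius to be at least $R$. On $\Omega$, the variables $a,b$ and their derivatives in $U$ are $O(\delta)$. So $\hat f$ is within $O(\delta)$ in $C^2(\Omega)$ of
\[
M\Phi(z)+\sum_{i,k}S_{ii}\frac{q_k}2\Bigl((\alpha_k^i)^2-(\beta_k^i-z_i^2)^2\Bigr).
\]
The $U$-gradient of this function is regular at $(\hat z,0,0)$. Lemma~\ref{lem:stab} gives a critical point $\widehat U$ of $\hat f$, corresponding to a point $\widehat Z=(\hat z,0)+O(\delta)$. Since $\sigma_k\ge1$, the map $U\mapsto Z$ has a moderate Lipschitz constant on $\Omega$, independent of $\delta$. Thus on $\mathcal N$,
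\[
\|Z-\widehat Z\|\lesssim\|U-\widehat U\|\lesssim\|\nabla_U\hat f\|\lesssim\|\widehat F(Z)\|.
\]
This gives the first alternative of \eqref{eq:dich} when $\|Z-\widehat Z\|\le r_0$, for some $r_0$ that is independent of $\delta$ and has $1/r_0$ moderate.

On all of $\mathcal N$, Lemma~\ref{lem:amp}(i) gives $a,b=O(\delta)$ and $\beta^i_k=z_i^2+O(\delta)$. By \eqref{eq:dGamma}, $\nabla_z\hat f(Z)=M\nabla\Phi(z)+O(\delta)$. Therefore
\[
\|\widehat F(Z)\|\ge2\Lambda\|Z-\widehat Z\|^3-O(\delta).
\]
For small $\delta$ this gives the first alternative when $\|Z-\widehat Z\|\ge r_0$. This proves \eqref{eq:dich}, and with it the uniqueness of $\widehat Z$.

\emph{Rescaling.} Let $f(Z)=r^4\hat f(Z/r)/30$, with operator $F$ and zero $z^*=r\widehat Z$. The quartic part of $\hat f$ is a sum of terms $\pm\frac14\|\cdot\|^4$ over $2d_0$ disjoint blocks, with the plus sign exactly on the minimizer's blocks. The first three derivatives of its operator are bounded by $27$, $18$ and $6$ on $\B_3$, and the inner product of this operator with $Z$ is at least $\|Z\|^4/(2d_0)$. All other coefficients of $f$ are $O(r)$. So for small $r$, Assumption~\ref{a:smooth} holds, $z^*\in\B_1$, and $\ip{F(Z),Z-z^*}\ge0$ whenever $\|Z-z^*\|\ge1$.

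At any point where this inner product is negative, \eqref{eq:dich} and $p\ge3$ now give
\[
\|F(Z)\|\ge\tfrac\Lambda{240}\|Z-z^*\|^3\ge\tfrac\Lambda{240}\|Z-z^*\|^p.
\]
By Cauchy--Schwarz, Assumption~\ref{a:mvi} holds once $(240/\Lambda)^{1/p}\le\rho/2$.

Set $\epsilon=r^3\Lambda/240000$. Choosing $\Lambda\ge10^8(\|\hat z\|+1)^3$ ensures $\epsilon\ge400\|z^*\|^3$. If $\|F(Z)\|\le\epsilon$, then $\|\widehat F(Z/r)\|\le\Lambda/8000$, and \eqref{eq:dich} forces $\|Z/r-\widehat Z\|\le\frac1{10}$. The third coordinate of $Z/r$ is then within $\frac3{10}$ of the integer that encodes the SVL solution.
\end{proof}

The guarantee of \hoeg{} involves only $\epsilon$, the distance $\|z_0-z^*\|$, and the Lipschitz constant $L_p$ of $\nabla^{p-1}F$. As a corollary, no efficient algorithm has a guarantee of this form.

\begin{corollary}\label{cor:hoeg}
Let $p\ge3$ be an integer and $0<\rho\le\frac13$. On the instances of Theorem~\ref{thm:mmhard}, the first half-step of \hoeg{} from $z_0=0$, with $L_p=1$, is $(\epsilon/2)$-stationary. Unless SVL is solvable in polynomial time, no algorithm finds an $\epsilon$-stationary point of these instances in time polynomial in the input length and $L_p\|z_0-z^*\|^p/\epsilon$.
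\end{corollary}
\begin{proof}
The operator is cubic with $\|\nabla^3F\|\le1$, so $L_p=1$ is valid on all of $\R^d$. The half-step $z$ is a zero of the Taylor polynomial of $F$ of degree $p-1$ plus $\frac2{p!}\|z\|^{p-1}z$. Hence
\[
\|F(z)\|\le\tfrac3{p!}\|z\|^p,\qquad\ip{F(z),-z}\ge\tfrac1{p!}\|z\|^{p+1}\ge\tfrac13\|F(z)\|\|z\|.
\]
Assumption~\ref{a:mvi} gives $\ip{F(z),-z}\le\|F(z)\|\bigl(\|z^*\|+\frac16\|z\|\bigr)$. So $F(z)=0$ or $\|z\|\le6\|z^*\|$. In both cases $\|F(z)\|\le\frac{3\cdot6^p}{p!}\|z^*\|^p\le200\|z^*\|^3\le\epsilon/2$. The second claim follows from Theorem~\ref{thm:mmhard}, since $L_p\|z^*\|^p/\epsilon\le1$.
\end{proof}

\section{Conclusion}

Assuming SVL is intractable, the $p^{th}$-order \textit{weak}-MVI condition permits a polynomial-time algorithm for some $\rho>0$ exactly when $p\le2$ for general operators, and exactly when $p<3$ for min-max problems. The oracle rates of orders three and above therefore cannot be turned into running times. Between orders two and three, treating a min-max problem as a general variational inequality loses polynomial-time solvability.

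Two questions remain. First, we have not optimized $\rho_0(p)$. Second, once all derivatives are normalized as in Assumption~\ref{a:smooth}, our reductions use an exponentially small $\epsilon$. They rule out time $\poly(d,\log(1/\epsilon))$ and guarantees of the form in Corollary~\ref{cor:hoeg}. They leave open running times that are polynomial in $1/\epsilon$ and in all the lower-order Lipschitz constants.

\appendix
\section{Supporting Lemmas}\label{app}

We use the step function
\[
\chi(t)=\frac1{120}\sum_{k=0}^5(-1)^k\binom5k(5t-k)_+^5.
\]
It is the distribution function of the mean of five independent uniform variables on $[0,1]$. So it is $C^4$ and nondecreasing, equals $0$ for $t\le0$, and equals $1$ for $t\ge1$.

\subsection{Proof of Lemma~\ref{lem:stab}}

\begin{proof}
Let $\|G(z)\|\ge\mu\|z-z^*\|$ on $\Omega$ and $\|\nabla^2G\|\le K$ on $z^*+\B_1$, with $K\ge\mu$. Put $r=\mu/(4K)$ and take $\delta\le\mu r/8$. The matrix $J=\nabla G(z^*)$ has $\|J^{-1}\|\le1/\mu$, and $\|\nabla\widetilde G-J\|\le\mu/2$ on $z^*+\B_r$. So $z\mapsto z-J^{-1}\widetilde G(z)$ is a $\frac12$-contraction on this ball, and it moves the center by at most $\delta/\mu$. It has a fixed point $\tilde z$ with $\|\tilde z-z^*\|\le2\delta/\mu\le r/4$. On the ball, $\|\widetilde G(z)\|\ge\frac\mu2\|z-\tilde z\|$. Elsewhere in $\Omega$, $\|\widetilde G(z)\|\ge\frac78\mu\|z-z^*\|\ge\frac\mu2\|z-\tilde z\|$.
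\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}

\begin{proof}
\emph{A reversible line.} By repeating the last vertex, assume that the line has length $2^n$. Keep a pebble on position $0$ and use the strategy of \citet{ben89}. To toggle a pebble at $i+2^k$ from a pebbled position $i$, with $k\ge1$, recursively toggle $i+2^{k-1}$ from $i$, then $i+2^k$ from $i+2^{k-1}$, and then $i+2^{k-1}$ from $i$ again. This pebbles position $2^n$ in $3^n$ moves with $O(n)$ pebbles, where $O(\cdot)$ here has its usual meaning. Each move toggles a position whose predecessor is pebbled. The pebbled positions after move $i$ can be computed from the ternary digits of $i$.

Let the integer $v_i\ge0$ encode the list of strings $o_k$ at the pebbled positions $k>0$ after move $i$. Put $v_i=0$ for $i\le0$ and $v_i=v^*:=v_{3^n}$ for $i\ge3^n$. Given $(v,i)$, we can decide with $\mathsf{Ver}$ whether $v=v_i$. If so, we can compute both $v_{i-1}$ and $v_{i+1}$ with $\mathsf{Succ}$. The integer $v^*$ encodes the solution.

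\emph{A valley.} Define $\gamma:\R\to\R^2$ by letting coordinate $i\bmod2$ of $\gamma(t)$ be
\[
v_i+\chi\bigl(2(t-i)-\tfrac32\bigr)(v_{i+2}-v_i)\qquad\text{for }t\in[i,i+2],\ i\in\mathbb Z.
\]
For $|t-i|\le\frac34$, this coordinate equals $v_i$, and the other is determined by $v_{i-1}$ and $v_{i+1}$. Let $t^*=3^n+1$. Then $\gamma=0$ for $t\le-1$, and $\gamma=(v^*,v^*)$ for $t\ge t^*$. Fix a moderate $R\ge2(t^*+1+\max\|\gamma\|)$. For $u=(t,x)\in\R\times\R^2$, define
\[
y=\Bigl(\tfrac1{16R}+\bigl(4-\tfrac1{16R}\bigr)\chi(t+2)\Bigr)(x-\gamma(t)),\qquad\beta=(1-\|y\|^2)_+^5,
\]
\[
a(t)=8R^2+t-\tfrac12(t-t^*)^2,\qquad\phi(u)=t-a(t)\beta.
\]
On $\B_{2R}$ we have $a\ge1$, and $\phi$ has moderate derivatives up to order four.

These derivatives are computable in polynomial time. This is clear for $t\le-1$. For $t\ge-1$, let $i$ be the integer nearest to $t$, and round coordinate $i\bmod2$ of $x$ to an integer $v$. If $v\ne v_i$, then $\|y\|\ge2$ and $\beta$ vanishes near $u$. If $v=v_i$, we can compute $\gamma$ near $t$.

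We show that $\nabla\phi$ is regular on $\B_{2R}$ at $u^*=(t^*,v^*,v^*)$. The change of coordinates $(t,x)\mapsto(t,y)$ and its inverse have moderate derivatives there. In the coordinates $(t,y)$, the partial derivatives of $\phi$ satisfy
\[
D_t=1-a'(t)\beta,\qquad\|D_y\|\ge\beta\|y\|,
\]
and both vanish at $u^*$. If $|D_t|>\frac12$, the required bound follows from $\|u-u^*\|\le3R$. Otherwise $1/\beta$ is moderate, so $\|y\|\lesssim\|D_y\|$. In that case also
\[
|t-t^*|=|1-a'|\le|D_t|+5|a'|\,\|y\|.
\]
Thus $\|u-u^*\|\lesssim\|\nabla\phi(u)\|$.

\emph{Extension to $\R^3$.} If $R\le\|u\|\le2R$, one of three cases occurs.
\begin{itemize}
\item $\|x\|\ge R/2$. Then $\ip{\nabla_x\phi,x}\ge0$, because $\nabla_x\phi$ is a nonnegative multiple of $x-\gamma(t)$.
\item $t\ge R/2$. Then $y$ does not depend on $t$ and $a'\le0$, so $\partial_t\phi\ge0$.
\item $t\le-R/2$. Then $y$ does not depend on $t$, $\|y\|\le\frac18$, $\beta\ge\frac12$ and $a'\ge2$, so $\partial_t\phi\le0$.
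\end{itemize}
In each case $\|\nabla\phi+\nu u\|\ge\nu R/2$ for all $\nu\ge0$. Consequently
\begin{equation}\label{eq:shell}
\|\nabla\phi\|\le\|\nabla\phi+\nu u\|+2R\nu\le5\|\nabla\phi+\nu u\|.
\end{equation}
With $\varrho=\|u\|^2/R^2$ and a small $\kappa>0$, let
\[
\bar\phi(u)=\kappa\bigl(1-\chi(\varrho-2)\bigr)\phi(u)+\frac{R^2}2\int_0^\varrho\chi(\xi-1)\,d\xi.
\]
For $\varrho\le2$ we have $\nabla\bar\phi=\kappa\nabla\phi+\chi(\varrho-1)u$, whose norm is at least $\kappa\|\nabla\phi\|/5$ by \eqref{eq:shell}. For $\varrho\ge2$ we have $\nabla\bar\phi=u+O(\kappa)$, and $\nabla\bar\phi=u$ once $\varrho\ge3$. So $\nabla\bar\phi$ is regular at $u^*$ on $\R^3$. Take $\psi=\bar\phi-\frac12\|u\|^2$, minus its constant value outside $\B_{2R}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}

\begin{proof}
Put $\vartheta_j=2\arctan u_j$. The first three gates are $\omega(u_j)=\frac12(1+\cos\vartheta_j,\sin\vartheta_j)$. Since $\varphi$ is supported in a ball of moderate radius, it is a function of $\vartheta$ on the torus with moderate $C^3$ norm. The map $u\mapsto\vartheta$ has bounded derivatives, so it suffices to approximate $\varphi$ in $C^2$ on the torus. We first do this by a straight-line program with inputs $\cos\vartheta_j,\sin\vartheta_j$ that uses affine maps, products, and $t\mapsto t_+^5$. Such a program can evaluate $\chi$.

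\emph{A program.} Let $N=2^m$ be large. For one angle $\vartheta$, the double-angle formulas give $\cos2^k\vartheta$ and $\sin2^k\vartheta$ for $0\le k\le m$. Let
\[
\chi_0(\vartheta)=\chi\bigl(2\sin^2N\vartheta-\tfrac12\bigr),\qquad\chi_1=1-\chi_0.
\]
Fix $\iota\in\{0,1\}$ and put $\vartheta'=\vartheta+\iota\pi/(2N)$. On the support of $\chi_\iota$ we have $|\sin N\vartheta'|\ge\frac12$. This support consists of $2N$ arcs of length at most $\pi/N$. The signs of $\sin2^k\vartheta'$ for $0\le k\le m$ are the binary digits of the index of the arc. On the support, each of these sines has absolute value at least $1/(2N)$. Approximate each to within $1/(4N)$ by a rational combination of $\cos2^k\vartheta$ and $\sin2^k\vartheta$, and apply $\chi(4N\,\cdot)$. This yields the exact digits on the support of $\chi_\iota$, and values in $[0,1]$ elsewhere.

The eight products $\chi_{\iota_1}(\vartheta_1)\chi_{\iota_2}(\vartheta_2)\chi_{\iota_3}(\vartheta_3)$ form a partition of unity, and each is supported on disjoint boxes. On a box with center $\bar\vartheta$, take the second-order Taylor polynomial of $\varphi$ in the local coordinates $\sin(\vartheta_j-\bar\vartheta_j)$. It is a quadratic polynomial in the six inputs. A Boolean circuit of polynomial size computes its coefficients, to accuracy $N^{-3}$, from the digits of the box. Simulate this circuit with the gates $(a,b)\mapsto1-ab$, which preserve $[0,1]$. Then evaluate the polynomial, multiply by the corresponding product, and add the eight results.

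On each box, the derivatives of order $k\le2$ of the Taylor error are $O(N^{k-3})$, and those of the product are $O(N^k)$. So the program is within $O(1/N)$ of $\varphi$ in $C^2$. Fix $N$ to make this at most $\delta/3$. The program has polynomial size, and all its gate values are moderate on the whole torus.

\emph{Replacing the gates.} In such a program, each gate function has moderate $C^3$ norm on a neighborhood of the range of its arguments. Suppose we perturb every gate function there by at most $\delta'$ in $C^2$, with $\delta'$ small. By the chain rule and induction over the gates, the output changes by $O(\delta')$ in $C^2$. We use this twice.

First we remove the gates $t_+^5$. By homogeneity we may assume $|t|\le\frac12$. The $k$-fold iterate of $t\mapsto2t/(1+t^2)$ is $\varsigma_k(t)=\tanh(2^k\operatorname{artanh}t)$, and $k$ network gates compute it. For $t\ne0$ and $i\le2$, the $i$th derivative of $\varsigma_k-\operatorname{sign}$ is at most an absolute constant times $2^{ik}e^{-2^k|t|}$. So $\frac12t^5(1+\varsigma_k(t))$ is within $O(8^{-k})$ of $t_+^5$ in $C^2$. A polynomially large $k$ changes the output by at most $\delta/3$, and all gate values stay moderate.

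Second, in the resulting program write each product as $ab=\frac14\bigl((a+b)^2-(a-b)^2\bigr)$, and replace $t^2$ by
\[
\kappa^{-2}\Bigl(1-\frac1{1+\kappa^2t^2}\Bigr)=\frac{t^2}{1+\kappa^2t^2}.
\]
This is an affine function of one network gate, and its $C^2$ error on a moderate range is $O(\kappa^2)$. For small $\kappa$ the output changes by at most $\delta/3$. Only affine maps and network gates remain, which proves the lemma.
\end{proof}

\end{document}
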